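# AN OPTIMAL SMOOTHING MAJORIZATION METHOD FOR $l_2$-$l_p$ MATRIX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence of majorization methods for $l_2$-$l_p$ matrix minimization with $p\in(0,1)$. The minimal value of a majorization function serves as a smoothing function, and a gap in the singular values bounds its fourth derivative in terms of $p$ alone. For all data and every initial matrix, the whole sequence generated by the resulting method converges to a stationary point. An $\varepsilon$-stationary point is reached after $O(\varepsilon^{-5/3})$ applications of the measurement operator and singular value decompositions. This bound is independent of the dimensions and the rank, contains no logarithm, and improves the known order $\varepsilon^{-2}$. A matching lower bound holds for all deterministic algorithms that access the operator through products.

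**Key Words.** Low rank problem, $l_2$-$l_p$ minimization, majorization method, smoothing method, optimal complexity.

## 1. Introduction

Recovering a low rank matrix from linear measurements is a basic task in matrix completion, control and machine learning. Rank minimization is NP-hard, so the rank is often replaced by the nuclear norm [1]. A closer approximation is $\|X\|_p^p:=\sum_i\sigma_i^p(X)$ with $0<p<1$, which leads to

$$(\mathbf P)\qquad \text{minimize}\quad F(X):=\frac12\|\mathcal A(X)-b\|_2^2+\frac{\tau}{p}\|X\|_p^p,\qquad X\in\mathcal M_{m\times n}.$$

Here $\mathcal A:\mathcal M_{m\times n}\to\mathbb R^q$ is linear and $\tau>0$. The objective is neither convex nor locally Lipschitz.

Lu, Zhang and Wu [2] proposed a smoothing majorization method for $(\mathbf P)$. Their main result, Theorem 4.1 of [2], asserts that the smoothed objective decreases and that accumulation points satisfy the scalar equation

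$$\mathcal A(X)^T(\mathcal A(X)-b)+\tau\|X\|_p^p=0.\tag{1.1}$$

It gives neither convergence of the sequence nor a rate.

Later work strengthened the asymptotic theory. Lu and Zhang [3] obtained a matrix stationarity condition for reweighted methods. Convergence of the whole proximal gradient sequence follows from the Kurdyka–Łojasiewicz (KL) theory in [4]. Rank identification and KL rates are proved in [5], and recent KL analyses cover methods without singular value decompositions (SVDs) [6] and factorized models [7]. The constants in these rates depend on the instance.

For uniform bounds, the best dimension-free order we know for a first order method on $(\mathbf P)$ is $\varepsilon^{-2}$, attained by the proximal gradient method. For related non-Lipschitz problems, each with its own stationarity measure, smoothing methods give $\varepsilon^{-2}$ [8] and $\varepsilon^{p-4}$ [9]. The better iteration counts in [10, 11] concern vector problems and require higher order subproblems.

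For smooth functions with Lipschitz third derivatives, Carmon et al. [12] reached $\varepsilon^{-5/3}\log(1/\varepsilon)$. A parameter-free version appears in [13], and Zhou [14] proved that the exponent is sharp; see also [15]. These upper bounds do not apply to $(\mathbf P)$, and in the presence of general constraints higher order smoothness does not improve $\varepsilon^{-2}$ [16]. The lower bounds do not apply either, because the only unknown part of $(\mathbf P)$ is a convex quadratic.

We prove that the optimal order for $(\mathbf P)$ is $\varepsilon^{-5/3}$. Theorem 4.1 attains it with a new smoothing majorization method, which also has the asymptotic properties listed above. Theorem 5.1 gives the matching lower bound.

Several tools are borrowed. Our smoothing function is the forward–backward envelope [17, 18], whose local differentiability is studied in [18]. What we add is a radius of smoothness and a fourth derivative bound that depend only on $p$. The convexity test and the long negative curvature step come from [12], and the momentum scheme is a variant of those in [19, 20]. The lower bound adapts the nonlinear chain of [21], the insertion of quadratic chains [14, 22], and the resisting oracle of [23]. The new step there is to realize such a chain inside $(\mathbf P)$.

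Section 2 treats lower bounds and gaps for singular values, and Section 3 the smoothing function. The method and its convergence theorem are in Section 4. Optimality is proved in Section 5, and Section 6 concludes. Two calculations are placed in the appendices.

## 2. Lower Bound and Gap Analysis

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Throughout, we assume

$$\|\mathcal A\|\le1,\qquad \tau=1.$$

This loses no generality. If $\|\mathcal A\|^2\le L$, substitute $X=\varsigma\tilde X$ with $\varsigma=(\tau/L)^{1/(2-p)}$ and divide $F$ by $L\varsigma^2$.

Write $F=f+g$, where $f$ is the least squares term, and let $\mathcal H:=\mathcal A^*\mathcal A$. If $X=U\Sigma V^T$ is a compact SVD, the formula of Lewis and Sendov [24] for the limiting subdifferential gives

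$$\partial F(X)=\nabla f(X)+\{U\Sigma^{p-1}V^T+W:\ U^TW=0,\ WV=0\}.\tag{2.1}$$

Hence $R(X):=\operatorname{dist}(0,\partial F(X))$ equals

$$\|\nabla f(X)+U\Sigma^{p-1}V^T-(I-UU^T)\nabla f(X)(I-VV^T)\|_F.$$

In particular, $R$ is continuous on each set of matrices of fixed rank.

**Definition 2.1** *A matrix $X$ is stationary if $R(X)=0$. Given the initial matrix $X^0$, it is an $\varepsilon$-solution if $R(X)\le\varepsilon$ and $F(X)\le F(X^0)$.*

The last requirement is needed because $0$ is always stationary. Taking the inner product of (2.1) with $X$ shows that stationarity implies (1.1).

We next recall $l_p$ thresholding [25]. For $\kappa>0$ put

$$t_\kappa:=\Big(\frac{2(1-p)}{\kappa p}\Big)^{\frac1{2-p}},\qquad \zeta_\kappa(t):=t+\frac{t^{p-1}}\kappa,\qquad s_\kappa:=\zeta_\kappa(t_\kappa)=\frac{2-p}{2(1-p)}\,t_\kappa .$$

On $[t_\kappa,\infty)$ we have $\zeta_\kappa'\ge1-p/2$. Let $\pi_\kappa$ be the odd function that vanishes on $[0,s_\kappa]$ and inverts this branch of $\zeta_\kappa$ on $(s_\kappa,\infty)$. Then $|\pi_\kappa(s)|\le|s|$, and $0<\pi_\kappa'\le2$ on $(s_\kappa,\infty)$. The maximum

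$$\Pi_\kappa(s):=\max_t\Big\{st-\frac{t^2}2-\frac{|t|^p}{\kappa p}\Big\}$$

is attained at $t=\pi_\kappa(s)$. The function $\Pi_\kappa$ is even and convex, vanishes on $[-s_\kappa,s_\kappa]$, and has derivative $\pi_\kappa$ except at $\pm s_\kappa$.

Let $P_\kappa(Z)$ be obtained by applying $\pi_\kappa$ to the singular values of $Z$. Its nonzero singular values exceed $t_\kappa$. By von Neumann's trace inequality,

$$\Gamma_\kappa(X,Z):=\frac12\|X\|_F^2+\frac{g(X)}\kappa-\langle X,Z\rangle+\sum_i\Pi_\kappa(\sigma_i(Z))\ge0,\tag{2.2}$$

with equality at $X=P_\kappa(Z)$. Finally, define

$$Z_\kappa(Y):=Y-\kappa^{-1}\nabla f(Y),\qquad T_\kappa(Y):=P_\kappa(Z_\kappa(Y)).$$

A short step of $T_2$ keeps the singular values uniformly away from the discontinuity of $T_3$.

**Lemma 2.2** *There is $r>0$, depending only on $p$, with the following property. If $\bar X=T_2(X)$, $\|\bar X-X\|_F\le r$ and $\|Y-\bar X\|_F\le r$, then $Z_3(Y)$ has no singular value in $[s_3-2r,s_3+2r]$.*

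**Proof.** Since $s_3=(2/3)^{1/(2-p)}s_2>\frac23s_2$ and $t_2>t_3$, the number

$$r:=\tfrac15\min\{s_3-\tfrac23s_2,\ \zeta_3(t_2)-s_3\}$$

is positive. The singular values of $W:=\frac13\bar X+\frac23Z_2(X)$ are $\frac13\pi_2(s)+\frac23s$, where $s$ runs over those of $Z_2(X)$. For $s\le s_2$ this value is at most $\frac23s_2$. For $s>s_2$ it equals $\zeta_3(\pi_2(s))>\zeta_3(t_2)$. So all of them are at distance at least $5r$ from $s_3$.

The map $Z_3$ is nonexpansive and $Z_3(X)=\frac13X+\frac23Z_2(X)$. Thus $\|Z_3(Y)-W\|_F\le2r+r/3$, and Weyl's inequality finishes the proof. □

The next lemma is used in Section 5.

**Lemma 2.3** *For $0<\delta<s_\kappa$ there is $\theta=\theta(p,\kappa,\delta)>0$ with the following property. If $Z$ has no singular value in $(s_\kappa-\delta,s_\kappa+\delta)$, then for all $X$ and $Z'$,*

$$\Gamma_\kappa(X,Z)\ge\theta\|X-P_\kappa(Z)\|_F^2,\qquad \theta\|P_\kappa(Z')-P_\kappa(Z)\|_F\le\|Z'-Z\|_F .$$

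**Proof.** Choose $\kappa'<\kappa$ so close to $\kappa$ that $t_{\kappa'}<\pi_\kappa(s_\kappa+\delta)$ and $\frac\kappa{\kappa'}(s_\kappa-\delta)<s_{\kappa'}$. Let $\bar X=P_\kappa(Z)$ and $W=\bar X+\frac\kappa{\kappa'}(Z-\bar X)$.

The matrix $W$ has the singular vectors of $Z$. A singular value $s>s_\kappa$ is replaced by $\zeta_{\kappa'}(\pi_\kappa(s))$, and any other by $\kappa s/\kappa'$. Hence $P_{\kappa'}(W)=\bar X$. Expanding (2.2) gives

$$\kappa\Gamma_\kappa(X,Z)-\kappa'\Gamma_{\kappa'}(X,W)=\tfrac12(\kappa-\kappa')\|X-\bar X\|_F^2,$$

which proves the first inequality. The second follows from the first, because $X'=P_\kappa(Z')$ satisfies

$$\Gamma_\kappa(X',Z)+\Gamma_\kappa(\bar X,Z')=\langle X'-\bar X,Z'-Z\rangle.\qquad\square$$

## 3. The Smoothing Function

### 3.1 Approximation by the minimal value of a majorization

For $\kappa\ge1$, a majorization function of $F$ at $Y$ is

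$$\hat F_\kappa(X;Y):=F(X)+\tfrac12\langle X-Y,(\kappa I-\mathcal H)(X-Y)\rangle.$$

As a function of $X$, it differs from $\kappa\Gamma_\kappa(X,Z_\kappa(Y))$ by a constant, so it is minimized at $T_\kappa(Y)$. Define

$$\Phi(Y):=\min_X\hat F_3(X;Y),\qquad G(Y):=(3I-\mathcal H)(Y-T_3(Y)).$$

Explicitly,

$$\Phi(Y)=f(Y)-\langle\nabla f(Y),Y\rangle+\tfrac32\|Y\|_F^2-3\sum_i\Pi_3(\sigma_i(Z_3(Y))).\tag{3.1}$$

**Lemma 3.1** *For all $Y$ and $Y'$:*

(a) $F(T_2(Y))+\frac12\|T_2(Y)-Y\|_F^2\le F(Y)$ *and* $R(T_2(Y))\le2\|T_2(Y)-Y\|_F$.

(b) $F(T_3(Y))+\|T_3(Y)-Y\|_F^2\le\Phi(Y)\le F(Y)$ *and* $R(T_3(Y))\le\|G(Y)\|_F$.

(c) $\Phi(Y')\le\Phi(Y)+\langle G(Y),Y'-Y\rangle+\frac32\|Y'-Y\|_F^2$.

**Proof.** The inequalities between function values in (a) and (b) follow from $0\preceq\mathcal H\preceq I$ and $\hat F_\kappa(Y;Y)=F(Y)$. Fermat's rule gives $(\kappa I-\mathcal H)(Y-T_\kappa(Y))\in\partial F(T_\kappa(Y))$, which proves the bounds on $R$. For (c), expand the right side of $\Phi(Y')\le\hat F_3(T_3(Y);Y')$ about $Y'=Y$. □

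### 3.2 Differential properties

**Theorem 3.1** *There is $M>0$, depending only on $p$, with the following property. Let $\bar X=T_2(X)$ with $\|\bar X-X\|_F\le r$, let $Y$ be arbitrary, and let $\|D\|_F=1$. On the interval where $\|Y+\lambda D-\bar X\|_F<r$, the function $u(\lambda):=\Phi(Y+\lambda D)$ is $C^\infty$ and*

$$u'(\lambda)=\langle G(Y+\lambda D),D\rangle,\qquad |u^{(4)}(\lambda)|\le M .$$

**Proof.** Fix an even $C^\infty$ function $\chi$ that equals $0$ for $|s|\le s_3+r$ and $1$ for $|s|\ge s_3+2r$. Then $h:=\chi\Pi_3$ is $C^\infty$. By Lemma 2.2, it can replace $\Pi_3$ in (3.1) on the interval considered. Therefore $u$ is a quadratic polynomial minus $\frac32\operatorname{trace}h(S_\lambda)$, where

$$S_\lambda:=\begin{pmatrix}0&Z_3(Y+\lambda D)\\ Z_3(Y+\lambda D)^T&0\end{pmatrix}=S_0+\lambda E,\qquad\|E\|_F\le\sqrt2 .$$

For large $s$ we have $h''(s)=\pi_3'(s)=\big(1-\frac{1-p}3\pi_3(s)^{p-2}\big)^{-1}$ and $\pi_3(s)\sim s$. So $h''-1$ and all its derivatives are $O(|s|^{p-2})$, and they are integrable because $p<1$. By Fourier inversion,

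$$h'(s)=s+\int_{\mathbb R}\frac{e^{its}-1}{it}\,w(t)\,dt,$$

where $w$ is continuous, decays faster than every power, and depends only on $p$.

By Duhamel's formula, the $j$th derivative of $e^{itS_\lambda}$ in $\lambda$ is $(it)^j$ times an average of products $Q_0EQ_1\cdots EQ_j$ with unitary factors $Q_l$. For $j\ge1$ its Frobenius norm is thus at most $|t|^j\|E\|_F^j$. Since

$$\frac{d}{d\lambda}\operatorname{trace}h(S_\lambda)=\langle h'(S_\lambda),E\rangle,$$

differentiation under the integral shows that $u$ is $C^\infty$ and $|u^{(4)}|\le M:=6\int t^2|w(t)|\,dt$. The formula for $u'$ follows from Lemma 3.1(c), applied in the directions $D$ and $-D$. □

## 4. The Accelerated Majorization Method

An *operation* means one application of $\mathcal A$ or $\mathcal A^*$, or one SVD with scalar thresholding, in exact arithmetic. Each of $T_\kappa,\Phi,G,R$ is evaluated with a bounded number of operations.

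### 4.1 The inner procedure

Given $Y_0$ and $\alpha\in(0,1]$, let $N:=\lceil20\alpha^{-1/2}\rceil$ and

$$\phi(Y):=\Phi(Y)+\frac\alpha2\|Y-Y_0\|_F^2,\qquad\psi(Y):=\Phi(Y)+\frac\alpha{100}\|Y-Y_0\|_F^2 .$$

Put $G_\alpha(Y):=G(Y)+\alpha(Y-Y_0)$. Let $\nu_{N-1}:=2$, $\beta_0=\beta_N:=0$, and

$$\nu_{j-1}:=\sqrt{\nu_j^2+\nu_j+1},\qquad\beta_j:=\frac{\nu_j}{\nu_{j-1}+1}\in(0,1)\qquad(1\le j\le N-1).$$

**Procedure ACC$(Y_0,\alpha)$**

**Step 1.** Set $Y_{-1}:=Y_0$. For $j=0,\dots,N$ compute

$$W_j=Y_j+\beta_j(Y_j-Y_{j-1}),\qquad Y_{j+1}=W_j-\tfrac14G_\alpha(W_j).$$

**Step 2.** For $(i,j)=(0,0),\dots,(N,N),(N+1,0),\dots,(N+1,N-1)$, in this order, test

$$\phi(Y_i)\ge\phi(W_j)+\langle G_\alpha(W_j),Y_i-W_j\rangle.\tag{4.1}$$

If every pair passes, return $Y_N$.

**Step 3.** Let $(i,j)$ be the first pair that fails, and let $D:=(W_j-Y_i)/\|W_j-Y_i\|_F$. Return a minimizer of $\psi$ among $Y_0,\dots,Y_i$ and the points $Y_i\pm2^{-l}D$, $0\le l\le N$.

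**Lemma 4.1** *The procedure uses $O(N)$ operations, and its output $Y$ satisfies $\psi(Y)\le\Phi(Y_0)$. Moreover, there is $\bar\alpha>0$, depending only on $p$, such that if $\alpha\le\bar\alpha$ and $Y_0=T_2(X)$ with $\|Y_0-X\|_F\le r$, then*

$$\Phi(Y_0)-\Phi(Y)\ge\min\Big\{\frac{\|G(Y)\|_F^2}{6\alpha},\ \frac{\alpha^2}{264M}\Big\}.\tag{4.2}$$

**Proof.** The operation count is clear. Lemma 3.1(c) gives $\phi(Y_{j+1})\le\phi(W_j)-\frac18\|G_\alpha(W_j)\|_F^2$. So every pair that passes (4.1) satisfies

$$\phi(Y_{j+1})+2\|Y_{j+1}-Y_i\|_F^2\le\phi(Y_i)+2\|W_j-Y_i\|_F^2.\tag{4.3}$$

In particular, $\phi(Y_j)+2\|Y_j-Y_{j-1}\|_F^2$ is nonincreasing as long as the pairs $(j,j)$ pass.

If all pairs pass, then $\psi(Y_N)\le\phi(Y_N)\le\Phi(Y_0)$. A weighted sum of the inequalities (4.3) gives (see Appendix A)

$$\|G_\alpha(Y_N)\|_F^2\le\tfrac83\alpha\,(\phi(Y_0)-\phi(Y_N)).\tag{4.4}$$

Hence

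$$\|G(Y_N)\|_F^2\le2\|G_\alpha(Y_N)\|_F^2+2\alpha^2\|Y_N-Y_0\|_F^2\le6\alpha(\Phi(Y_0)-\Phi(Y_N)).$$

Now let $(i,j)$ be the first failing pair. Then $\psi(Y)\le\psi(Y_0)=\Phi(Y_0)$, and $\phi(Y_l)\le\Phi(Y_0)$ for all $l\le i$. Let $\eta$ be the largest integer power of $2$ with $2M\eta^2\le\alpha$, so that $\eta^2>\alpha/(8M)$. For $\bar\alpha$ small enough, $2^{-N}\le\eta\le\min\{1/4,r/5\}$. It suffices to find a candidate in Step 3 with

$$\psi\le\Phi(Y_0)-\alpha\eta^2/33.\tag{4.5}$$

If $\|Y_l-Y_0\|_F\ge\eta/4$ for some $l\le i$, then $Y_l$ satisfies (4.5), since $0.49/16>1/33$.

Otherwise $\|W_j-Y_i\|_F\le\eta$, and Theorem 3.1 applies to $u(\lambda)=\Phi(Y_i+\lambda D)$ on $[-\eta,4\eta]$. By Taylor's theorem, the failure of (4.1) yields $\xi\in[0,\eta]$ with $u''(\xi)<-\alpha$. Let $\bar u$ be the cubic Taylor polynomial of $u$ at $\xi$. Since $\bar u''$ is affine, either $\bar u''(0)<-\alpha$ or $\bar u''(\eta)<-\alpha$. Every cubic satisfies

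$$\tfrac12\bar u(\eta)+\tfrac12\bar u(-\eta)-\bar u(0)=\tfrac12\eta^2\bar u''(0),\qquad \tfrac15\bar u(4\eta)+\tfrac45\bar u(-\eta)-\bar u(0)=2\eta^2\bar u''(\eta).$$

We have $|u(\lambda)-\bar u(\lambda)|\le M|\lambda-\xi|^4/24$. Replacing $\bar u$ by $u$ therefore changes the two left sides by at most $\frac{19}{96}\alpha\eta^2$ and $\frac{65}{48}\alpha\eta^2$, respectively. In either case, some $\lambda\in\{-\eta,\eta,4\eta\}$ satisfies

$$u(\lambda)\le u(0)-\alpha\eta^2/4\le\Phi(Y_0)-\alpha\eta^2/4.$$

The point $Y_i+\lambda D$ is a candidate within distance $4.25\eta$ of $Y_0$. It satisfies (4.5), because $1/4-4.25^2/100>1/33$. □

### 4.2 The method and its convergence

The method uses none of the constants $r,M,\bar\alpha$, and it does not require a target accuracy.

**The accelerated majorization method**

**Step 0.** Choose $X^0$. Set $\delta_0:=\min\{1,R(X^0)\}$ and $k:=0$.

**Step 1.** If $\delta_k=0$, stop. Otherwise set $\alpha_k:=\delta_k^{2/3}$ and $N_k:=\lceil20\alpha_k^{-1/2}\rceil$. Starting from $X^k$, apply $T_2$ at most $N_k$ times. As soon as a result satisfies $R\le\delta_k/2$, call it $X^{k+1}$ and go to Step 3.

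**Step 2.** Let $\bar X^k$ be the last matrix of Step 1. Set $Y^k:=\mathrm{ACC}(\bar X^k,\alpha_k)$ and $X^{k+1}:=T_3(Y^k)$.

**Step 3.** Set $\delta_{k+1}:=\min\{\delta_k,R(X^{k+1})\}$, increase $k$ by one, and return to Step 1.

**Theorem 4.1** *There are $c,C>0$, depending only on $p$, such that the following holds for all dimensions, all $\mathcal A$ with $\|\mathcal A\|\le1$, all $b$ and all $X^0$. Let $\Delta\ge F(X^0)-\inf F$ and $D_k:=F(X^k)-F(X^{k+1})$.*

(1) *We have $D_k\ge\frac{\alpha_k}{150}\|X^{k+1}-X^k\|_F^2$. In addition, $\delta_{k+1}\le\delta_k/2$ or $D_k\ge c\,\delta_k^{4/3}$.*

(2) *For every $\varepsilon\in(0,1)$, the method produces an $\varepsilon$-solution within*

$$C\big(\Delta\,\varepsilon^{-5/3}+\varepsilon^{-1/3}\big)\quad\text{operations.}$$

(3) *Either the method stops at a stationary point, or $\sum_k\|X^{k+1}-X^k\|_F<\infty$ and $X^k$ converges to a stationary point $X^*$. In the second case $R(X^k)\to0$, the nonzero singular values of $X^*$ are at least $t_3$, and $\operatorname{rank}X^k=\operatorname{rank}X^*$ for all large $k$.*

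(4) *If also $F(X)-F(X^*)\le L\,R(X)^2$ near $X^*$ for some $L$, then the count in (2) is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on the instance.*

**Proof.** (1) If Step 2 is executed, Lemmas 3.1 and 4.1 give

$$\begin{aligned}
F(X^k)-F(\bar X^k)&\ge\|\bar X^k-X^k\|_F^2/(2N_k),\\
F(\bar X^k)-\Phi(Y^k)&\ge\alpha_k\|Y^k-\bar X^k\|_F^2/100,\\
\Phi(Y^k)-F(X^{k+1})&\ge\|X^{k+1}-Y^k\|_F^2 .
\end{aligned}$$

If it is skipped, the first line holds with $X^{k+1}$ in place of $\bar X^k$. Since $N_k\le21/\alpha_k$, the Cauchy–Schwarz inequality proves the first assertion.

Suppose that $\delta_{k+1}>\delta_k/2$. Then Step 2 is executed. By Lemma 3.1(a),

$$\text{each application of }T_2\text{ whose result has }R>\delta_k/2\text{ lowers }F\text{ by at least }\delta_k^2/32.\tag{4.6}$$

If $\alpha_k>\bar\alpha$, this gives $D_k\ge\bar\alpha\,\delta_k^{4/3}/32$. If the last application of $T_2$ moves by more than $r$, then $D_k\ge r^2/2\ge r^2\delta_k^{4/3}/2$. In the remaining case (4.2) applies, and $\|G(Y^k)\|_F\ge R(X^{k+1})>\delta_k/2$. Thus

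$$D_k\ge\Phi(\bar X^k)-\Phi(Y^k)\ge\min\Big\{\frac1{24},\frac1{264M}\Big\}\delta_k^{4/3}.$$

(2) Iteration $k$ costs $O(\delta_k^{-1/3})$ operations. Consider the iterations with $\delta_k>\varepsilon$. Over those with $\delta_{k+1}\le\delta_k/2$, the sum of $\delta_k^{-1/3}$ is at most $\varepsilon^{-1/3}/(1-2^{-1/3})$. For the others, (1) gives $\delta_k^{-1/3}\le c^{-1}D_k\varepsilon^{-5/3}$, and $\sum_kD_k\le\Delta$. At the first index with $\delta_k\le\varepsilon$, the matrix $X^k$ is an $\varepsilon$-solution.

(3) If the method stops, then $R(X^k)=0$. Assume that it does not. Then $0<\delta_k\to0$ by (2). Also $T_2(X^k)\ne X^k$ by Lemma 3.1(a), so $\Delta_k:=F(X^k)-\lim_jF(X^j)$ is positive. The sequence is bounded because $F$ is coercive.

The function $F$ is continuous and definable in the o-minimal structure $\mathbb R_{\exp}$, so it has the KL property [26]. Apply the uniform form of this property [27, Lemma 6] to the compact set of accumulation points, on which $F$ is constant. It provides a concave function $\varphi\ge0$ on an interval $[0,\bar\Delta)$, with $\varphi'>0$ in the interior, and an index $k_0$ such that

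$$\varphi'(\Delta_k)R(X^k)\ge1\qquad(k\ge k_0).$$

For large $k$, we have $\delta_k=R(X^j)$ for some $j\in[k_0,k]$. Since $\Delta_k\le\Delta_j$, it follows that $\varphi'(\Delta_k)\delta_k\ge1$.

If $k$ is large and $D_k\ge c\delta_k^{4/3}$, then (1) and concavity give

$$\|X^{k+1}-X^k\|_F\le\sqrt{150D_k}\,\delta_k^{-1/3}\le C\,\frac{D_k}{\delta_k}\le C\big(\varphi(\Delta_k)-\varphi(\Delta_{k+1})\big).$$

If $D_k<c\delta_k^{4/3}$, then $\|X^{k+1}-X^k\|_F\le C\delta_k^{1/3}$ and $\delta_{k+1}\le\delta_k/2$. Both families of steps are summable, so $X^k$ converges to some $X^*$.

For $k\ge1$, the nonzero singular values of $X^k$ exceed $t_3$. This proves the assertions about the singular values and the rank. Continuity of $R$ at fixed rank now gives $R(X^k)\to R(X^*)$. This limit is zero because $0<\delta_k\to0$.

(4) With $j$ as above, $\Delta_k\le\Delta_j\le L\delta_k^2$ for large $k$. By (4.6), Step 1 then contains at most $32L$ unsuccessful applications of $T_2$. Since $N_k\to\infty$, every late iteration skips Step 2 and at least halves $\delta_k$ at bounded cost. □

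**Remark 4.2** The proof does not use Theorem 4.1(3) of [2]. As stated in the January 2013 version, that assertion needs a restriction on the growth of the majorization parameters $\rho^k$. Take $m=n=q=1$, $\mathcal A=1$, $b=0$ and $X^0=\epsilon^0=1$ there. All sufficiently large $\rho^k$ are admissible, and they can be chosen so that $0<X^k-X^{k+1}\le2^{-k-2}$. The iterates stay in the initial level set, but their limit is at least $1/2$ and violates (1.1).

## 5. Optimality of the Complexity Bound

We consider deterministic algorithms that receive $p,\varepsilon,\Delta,b,X^0$ and access $\mathcal A$ through *calls*. A call applies $\mathcal A$ or $\mathcal A^*$ to an arbitrary argument. All other computation is free.

**Theorem 5.1** *For each $p\in(0,1)$ there is $c>0$ with the following property. Let $0<\Delta\le1$ and $0<\varepsilon\le c\Delta$. For every deterministic algorithm there is an instance of $(\mathbf P)$ with $\|\mathcal A\|\le1$, $\tau=1$ and $F(X^0)-\inf F\le\Delta$ on which it does not output an $\varepsilon$-solution within $c\,\Delta\,\varepsilon^{-5/3}$ calls.*

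In this range, the bound of Theorem 4.1(2) is $O(\Delta\varepsilon^{-5/3})$. The two bounds therefore agree up to a factor depending only on $p$.

### 5.1 The hard instances

In this section $\kappa=1/2$, and we omit this subscript from $\pi,\Pi,P,\zeta,\Gamma$. Put

$$\bar s:=s_{1/2},\qquad d:=t_{1/2}/16,\qquad\omega:=\pi(\bar s+d)/d>16 .$$

Let $v_0$ be the first coordinate vector of $\mathbb R^\ell$, let $v_0,v,v'$ be orthonormal, and set $w:=(v+v')/\sqrt2$. For $\gamma\in[0,1]$ define

$$S_0:=(\bar s-d)I+2d\,v_0v_0^T,\qquad E:=v_0w^T+wv_0^T+\gamma(vv'^T+v'v^T).\tag{5.1}$$

Then $\|E\|_F\le2$, and $E$ is orthogonal to both $S_0$ and $P(S_0)$. The function

$$\Psi_\gamma(x):=\frac\omega2x^2-\operatorname{trace}\Pi(S_0+xE)+\Pi(\bar s+d)$$

vanishes at $0$ and does not depend on $\ell,v,v'$. The following lemma is proved in Appendix B.

**Lemma 5.1** *There are positive constants $a,B_1,B_2,x_0$, depending only on $p$, such that:*

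(a) *For $|x|\le x_0$ and $\gamma\le x_0$, we have $|\Psi_\gamma''(x)|\le1$ and $\Psi_\gamma'(x)=-a\gamma x^2+B(\gamma,x)x^3$ with $B_1\le B(\gamma,x)\le B_2$.*

(b) *For each $x_1>0$ there is $\gamma_1>0$ such that $\Psi_\gamma(x)\ge\gamma_1$ whenever $|x|\ge x_1$ and $\gamma\le\gamma_1$.*

(c) *For all sufficiently small $\gamma\ge0$, we have $\inf\Psi_\gamma\ge-C\gamma^4$.*

Take integers $K\ge N$ with $N$ large, and set

$$J:=KN,\quad\ell:=2J+3,\quad m=n:=J\ell,\quad h:=\frac2N\sqrt{\frac{\omega+1}{B_2}},\quad\gamma:=\frac{2B_2h}a .$$

Call $j\in\{1,\dots,J\}$ *heavy* if $N$ divides $j$, and *light* otherwise. Put $(\gamma_j,\rho_j):=(\gamma,1)$ for heavy $j$ and $(\gamma_j,\rho_j):=(0,\sqrt N)$ for light $j$.

Let $S$ be block diagonal with $J$ blocks $S_0$, and let $X^0:=P(S)$. Let $E_j$ vanish outside the $j$th diagonal block, where it has the form (5.1) with parameter $\gamma_j$ and vectors $v_j,v_j'$. These vectors will be chosen later. Define

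$$\xi_j(X):=\frac{\langle E_j,X\rangle}\omega,\qquad u_0:=h,\qquad u_j:=\rho_j\xi_j,\qquad Q(\xi):=\frac1{2N}\sum_{j=1}^J(u_j-u_{j-1})^2 .$$

Up to an additive constant, the loss $f$ is given by

$$2f(X)=\frac12\|X-S\|_F^2-\frac\omega2\|\xi(X)\|_2^2+\omega Q(\xi(X)).\tag{5.2}$$

We check that this is a least squares loss. Since $0\preceq\nabla^2Q\preceq4I$ and $\|\xi(X)\|_2\le2\|X\|_F/\omega$, its Hessian satisfies $\frac38I\preceq\mathcal H\preceq I$. On $\mathcal E:=\operatorname{span}\{E_j\}$, the Hessian is tridiagonal in the basis $E_j/\|E_j\|_F$. On $\mathcal E^\perp$ it equals $I/2$.

Cholesky factorization in reverse order writes the tridiagonal part as $L^TL$, with $L$ lower bidiagonal. Identify $\mathbb R^q$ with $\mathcal M_{n\times n}$, and let $\mathcal A$ act as $L$ on $\mathcal E$ and as $I/\sqrt2$ on $\mathcal E^\perp$. Then $\|\mathcal A\|\le1$, and $\mathcal A^*(E_1)$ is a nonzero multiple of $E_1$. The linear part of (5.2) involves only $S$ and $E_1$, so it is reproduced by

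$$b=S/\sqrt2+\beta E_1$$

for a suitable scalar $\beta$. Neither $L$ nor $\beta$ depends on the vectors $v_j,v_j'$.

**Lemma 5.2** *There are $c_0,C_1>0$, depending only on $p$, such that if $K\ge N$ and $KN^{-4}\le c_0$, then $F(X^0)-\inf F\le C_1KN^{-4}$ and*

$$F(X)\le F(X^0),\quad\xi_{J-N}(X)=\xi_J(X)=0\quad\Longrightarrow\quad R(X)>c_0N^{-3}.$$

**Proof.** Here $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in everything except $p$. Since $N^{-3}\le c_0$, the numbers $1/N$, $h$ and $\gamma$ are $o(1)$.

*Function values.* Write $S(\xi):=S+\sum_j\xi_jE_j$. From (2.2) and (5.2), with $\xi=\xi(X)$,

$$2F(X)-2F(X^0)=\Gamma(X,S(\xi))+\sum_j\Psi_{\gamma_j}(\xi_j)+\omega Q(\xi)-\omega Q(0).\tag{5.3}$$

Indeed, the two sides differ by a constant, and both vanish at $X^0$. We have $Q(0)=h^2/(2N)\le CKN^{-4}$, and Lemma 5.1(c) gives $\sum_j\inf\Psi_{\gamma_j}\ge-CKN^{-4}$. This proves the first assertion.

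For the second, suppose that $X$ satisfies the hypotheses and that $R(X)\le c_0N^{-3}$.

*Localization.* By (5.3), the number $\Gamma(X,S(\xi))$ and each $\Psi_{\gamma_j}(\xi_j)$ are at most $Cc_0$. Lemma 5.1(b) yields $\|\xi\|_\infty=o(1)$. Put

$$\eta:=\xi-\nabla Q(\xi),\qquad Z:=X-2\nabla f(X)=S(\eta).$$

Since $\|\nabla Q(\xi)\|_\infty\le4\max\{\|\xi\|_\infty,h\}$, we also have $\|\eta\|_\infty=o(1)$. The blocks are disjoint, so $\|S(\xi)-S\|$ and $\|Z-S\|$ are $o(1)$.

Lemma 2.3, with $\delta=d/2$, now applies to $S(\xi)$ and to $Z$. It gives $\|X-P(S(\xi))\|_F=o(1)$. Hence $J$ singular values of $X$ equal $\pi(\bar s+d)+o(1)$, and the others are $o(1)$.

*Reduction to scalar equations.* Take $\Lambda\in\partial F(X)$ with $\|\Lambda\|_F=R(X)$. By (2.1),

$$Z':=Z+2\Lambda=U\zeta(\Sigma)V^T+W,\qquad U^TW=0,\quad WV=0 .$$

The matrix $Z'$ has $J$ singular values $\bar s+d+o(1)$, and the others are $\bar s-d+o(1)$. Since $\zeta(t)\to\infty$ as $t\downarrow0$, the small singular values of $X$ must vanish. The $J$ entries of $\zeta(\Sigma)$ then account for all the large singular values of $Z'$. Thus $\|W\|<\bar s$ and $X=P(Z')$.

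By Lemma 2.3, $\|X-P(Z)\|_F\le CR(X)$. So the numbers $e_j:=\langle E_j,X-P(Z)\rangle$ satisfy $\|e\|_2\le Cc_0N^{-3}$. Differentiating the definition of $\Psi_\gamma$ gives $\langle E_j,P(Z)\rangle=\omega\eta_j-\Psi_{\gamma_j}'(\eta_j)$, and therefore

$$e_j=\omega\,\partial_jQ(\xi)+\Psi_{\gamma_j}'\big(\xi_j-\partial_jQ(\xi)\big).$$

Use the mean value theorem and $|\Psi_{\gamma_j}''|\le1$. For $1\le j<J$ we obtain

$$2u_j-u_{j-1}-u_{j+1}=\frac{N\mu_j}{\rho_j}\big(e_j-\Psi_{\gamma_j}'(\xi_j)\big),\qquad\frac1{\omega+1}\le\mu_j\le1.\tag{5.4}$$

*Propagation along the chain.* Let $y_j:=\min\{u_j,h\}$ and $L_j:=2y_j-y_{j-1}-y_{j+1}$. If $u_j\ge h$, then $L_j\ge0$. If $u_j<h$, then $L_j$ is at least the left side of (5.4). By Lemma 5.1(a) and the choice of $h$ and $\gamma$,

$$L_j\ge-\frac{B_2h^3}N-\sqrt N|e_j|\quad(j\text{ light}),\qquad L_j\ge\frac{4y_j^2}{Nh}-N|e_j|\quad(j\text{ heavy},\ y_j<h).$$

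Put $z_i:=y_{iN}/h\le1$. For $1\le i<K$, summation by parts gives

$$h(2z_i-z_{i-1}-z_{i+1})=\sum_{|l|<N}(N-|l|)L_{iN+l}.$$

If $z_i<1$ and $c_0$ is small, the Cauchy–Schwarz inequality thus yields

$$2z_i-z_{i-1}-z_{i+1}\ge4z_i^2-B_2Nh^2-\frac{3N^2\|e\|_2}h\ge4z_i^2-\frac14.\tag{5.5}$$

We have $z_0=1$ and $z_{K-1}=z_K=0$. At a negative minimum of $(z_i)$, the left side of (5.5) is nonpositive. Hence $z_i\ge-1/4$ for all $i$. At the first index with $z_i<1$, which lies in $[1,K-1]$, inequality (5.5) gives

$$2z_i-4z_i^2\ge1-\tfrac14-\tfrac14=\tfrac12 .$$

This is impossible, since $2z-4z^2\le1/4$ for every real $z$. □

### 5.2 Proof of Theorem 5.1

Choose

$$N:=\lfloor(c_0/\varepsilon)^{1/3}\rfloor,\qquad K:=\lfloor\min\{c_0,1/C_1\}\,\Delta N^4\rfloor.$$

If $c$ is small and $\varepsilon\le c\Delta$, then Lemma 5.2 applies, the initial gap is at most $\Delta$, and $J-N-2\ge c\Delta\varepsilon^{-5/3}$.

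We choose the matrices $E_j$ while the algorithm runs. The matrix $X^0$ depends on none of them. Fix $E_1$ arbitrarily; this determines $b$. When the argument $D_i$ of the $i$th call is submitted, choose $E_{i+1}$ orthogonal to $D_1,\dots,D_i$. All later $E_j$ will be orthogonal to these matrices as well. Since $L$ is bidiagonal, both $\mathcal A(D_i)$ and $\mathcal A^*(D_i)$ are then determined by $E_1,\dots,E_{i+1}$. So the call can be answered consistently with the final instance.

Such choices exist. For a diagonal block $D$ of an argument, (5.1) gives

$$\langle E,D\rangle=\tfrac1{\sqrt2}(v+v')^T(D+D^T)v_0+\gamma\,v'^T(D+D^T)v .$$

First choose a unit vector $v$ orthogonal to $v_0$ and to all the vectors $(D+D^T)v_0$. Then choose a unit vector $v'$ orthogonal to these, to $v$, and to all the vectors $(D+D^T)v$. Each choice involves at most $2J+2<\ell$ homogeneous linear conditions.

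If the algorithm makes more than $J-N-2$ calls, complete the instance with matrices orthogonal to the answered arguments, and the claim holds. Otherwise it outputs some $X$ after $k\le J-N-2$ calls. Choose $E_{k+2},\dots,E_J$ orthogonal to $D_1,\dots,D_k$ and to $X$. Then $\xi_{J-N}(X)=\xi_J(X)=0$. Since $c_0N^{-3}\ge\varepsilon$, Lemma 5.2 shows that $X$ is not an $\varepsilon$-solution. □

## 6. Concluding Remarks

For every $p\in(0,1)$, the dimension-free deterministic complexity of $(\mathbf P)$ is $\Theta(\Delta\varepsilon^{-5/3})$ in the range of Theorem 5.1. One monotone majorization method attains this bound for all accuracies. Its whole sequence converges to a stationary point and identifies the rank of that point, with no restricted isometry, genericity or nondegeneracy assumption.

The results concern first order stationarity, not global optimality. The lower bound covers deterministic algorithms, and its instances grow in dimension as $\varepsilon$ decreases. We have not optimized the constants or tested the method numerically.

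## Appendix A. Proof of (4.4)

Put

$$d_j:=Y_j-Y_{j-1},\qquad e_j:=\tfrac14(\phi(Y_j)-\phi(Y_{N+1})),\qquad w_j:=\langle d_j,Y_j-Y_{N+1}\rangle.$$

For $0\le j<N$, inequality (4.3) for the pairs $(j,j)$ and $(N+1,j)$ reads

$$\begin{aligned}
e_{j+1}-e_j&\le\tfrac12\beta_j^2\|d_j\|_F^2-\tfrac12\|d_{j+1}\|_F^2,\\
e_{j+1}&\le\beta_jw_j-w_{j+1}+\tfrac12\beta_j^2\|d_j\|_F^2+\tfrac12\|d_{j+1}\|_F^2 .
\end{aligned}$$

For the pair $(N,N)$ it gives $e_N\ge\frac12\|d_{N+1}\|_F^2=\frac1{32}\|G_\alpha(Y_N)\|_F^2$.

Let $a_0:=1$, $\lambda_j:=a_j/\nu_j$ and $a_{j+1}:=a_j+\lambda_j$. The definitions of $\nu_j$ and $\beta_j$ imply

$$\lambda_j\beta_j=\lambda_{j-1},\qquad\beta_j^2a_{j+1}=a_{j-1}-\lambda_{j-1}\qquad(1\le j<N).$$

Multiply the two inequalities by $a_j$ and $\lambda_j$, respectively, and sum over $0\le j<N$. All intermediate terms cancel. With $A:=a_{N-1}$ and $\lambda_{N-1}=A/2$, what remains is

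$$\tfrac32Ae_N-e_0\le\tfrac A2\langle d_N,d_{N+1}\rangle-\tfrac A4\|d_N\|_F^2\le\tfrac A4\|d_{N+1}\|_F^2\le\tfrac A2e_N .$$

Thus $e_0\ge Ae_N$, and

$$\phi(Y_0)-\phi(Y_N)=4(e_0-e_N)\ge\frac{A-1}8\|G_\alpha(Y_N)\|_F^2 .$$

It remains to bound $A=\prod_{j=0}^{N-2}(1+1/\nu_j)$. Since $\nu_{j-1}\ge\nu_j+\frac12$, we have $\nu_0\ge N/2$ and $\sum_j\nu_j^{-2}\le\sum_{i\ge4}4/i^2\le4/3$. Therefore

$$\frac{N^2}{16}\le\frac{\nu_0^2}4=\prod_{j=1}^{N-1}\Big(1+\frac1{\nu_j}+\frac1{\nu_j^2}\Big)\le\frac32A\exp(4/3).$$

So $A\ge N^2/100\ge4/\alpha$ and $A-1\ge3/\alpha$, which proves (4.4). □

## Appendix B. Proof of Lemma 5.1

Let $w':=(v-v')/\sqrt2$, so that $vv'^T+v'v^T=ww^T-w'w'^T$. On the span of $v_0,w,w'$, the eigenvalues of $S_0+xE$ are

$$\lambda_\pm=\bar s+\frac{\gamma x}2\pm\sqrt{\Big(d-\frac{\gamma x}2\Big)^2+x^2}\qquad\text{and}\qquad\bar s-d-\gamma x .$$

All other eigenvalues equal $\bar s-d$, where $\Pi$ vanishes.

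Near $(\gamma,x)=(0,0)$ only $\lambda_+$ contributes, so $\Psi_\gamma(x)$ is jointly analytic there. Moreover,

$$\lambda_+=\bar s+d+\frac{x^2}{2d}+\frac{\gamma x^3}{4d^2}+O(x^4),\qquad\Pi'(\bar s+d)=\omega d .$$

Hence $\Psi_\gamma(x)=-\frac{\omega\gamma}{4d}x^3+O(x^4)$. This gives the formula in (a), with $a=3\omega/(4d)$ and an analytic function $B$. It also gives $|\Psi_\gamma''|\le1$ near the origin.

For $\gamma=0$, put $y:=\sqrt{d^2+x^2}$. Except where $y=2\bar s$,

$$\Psi_0'(x)=\frac xy\,\big[\omega y-\pi(\bar s+y)+\pi(\bar s-y)\big].$$

The bracket is at least $(\omega-2)(y-d)$. For $y<2\bar s$ this follows from $\pi(\bar s-y)=0$ and $\pi'\le2$. For $y>2\bar s$ it follows from $|\pi(s)|\le|s|$. Consequently $B(0,0)\ge(\omega-2)/(2d^2)>0$, which completes (a). It also follows that $\Psi_0(x)>0$ for all $x\ne0$.

The squares of the three displayed eigenvalues sum to at most $3(\bar s+d)^2+4x^2$, and $\Pi(s)\le s^2/2$. Therefore

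$$\Psi_\gamma(x)\ge6x^2-\tfrac32(\bar s+d)^2\qquad(0\le\gamma\le1).$$

Joint continuity, compactness and the positivity of $\Psi_0$ away from $0$ now give (b).

Finally, let $\gamma$ be small. By (b), $\Psi_\gamma$ is positive for $|x|\ge x_0$. For $|x|\le x_0$, integrating (a) gives

$$\Psi_\gamma(x)\ge-\frac a3\gamma x^3+\frac{B_1}4x^4\ge-C\gamma^4 .$$

This proves (c). □
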